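# Long or Narrow: The Limits of Connected Superlevel Sets in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well connected the superlevel sets of policy optimization are. Zeng, Doan and Romberg showed that two good policies are always joined by a path of good policies, and that one path serves all rewards ("equiconnectedness"). We ask for a path that remains good, up to a loss $\epsilon$, when its logits are perturbed by $\rho$. We assume that the endpoints tolerate such perturbations with bias span at most $H$. For a fixed reward, we show that the shortest such path has worst-case length $H\rho^2/\epsilon$, up to logarithmic terms. The upper bound uses a new, exponentially tilted path and does not depend on the numbers of states and actions.

Equiconnectedness is much more fragile. The best width that can be guaranteed for a path serving all rewards is $\Theta(\epsilon/H)$, whatever its length. In particular, we construct a reward-robust problem with two stable maximin policies such that every path between them passes within $O(1/H)$ of a nearly worthless policy. As an application, moving safely between two policies with a fixed trust-region radius takes $\widetilde\Theta(\sqrt{H/\epsilon})$ steps in the worst case.

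## 1 Introduction

The objective of policy optimization in reinforcement learning (RL) is not concave, yet it shares several global properties with concave functions. One of them is that its superlevel sets are connected. Zeng et al. (2023) prove this for tabular policies and for wide neural networks. They also show that the connecting path can be chosen independently of the reward, and deduce a minimax theorem for robust RL. They ask whether these facts can be used to design more reliable algorithms.

An algorithm makes finitely many updates, each of limited accuracy. It can follow a path only if the path is reasonably short and the policies near it are also good. A concave function provides both properties: if a convex set contains two balls of radius $\rho$, it contains the tube of radius $\rho$ around the segment between their centers. We study how much of this survives in a Markov decision process (MDP).

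### 1.1 Main Contribution

Our first contribution is a trade-off between the length and the width of connecting paths, tight up to logarithmic terms. We construct a two-action MDP with two nearly optimal policies at constant distance, each surrounded by a unit ball of nearly optimal policies. Every path of width $\rho$ between them has length $\widetilde\Omega(H\rho^2)$, even if almost all of the value may be lost along the way. We match this bound in every ergodic MDP.

Our second contribution is the exact order of the width available to reward-independent paths. The path of Zeng et al. has width $2\epsilon/H$, and no other path improves on this by more than a constant factor in the worst case. For endpoints at bounded distance, we obtain the following picture.

| Required width | One path for all rewards | Shortest path for one reward |
|---|---|---|
| $\rho\le 2\epsilon/H$ | exists | $O(\log(H/\epsilon))$ |
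| $\epsilon/H\ll\rho\le\sqrt{\epsilon/H}$ | may not exist | $O(\log(H/\epsilon))$ |
| $\sqrt{\epsilon/H}\le\rho\le1$ | may not exist | $\widetilde\Theta(H\rho^2/\epsilon)$ in the worst case |

### 1.2 Related Works

**Connected Level Sets.** Müller and Montúfar (2022) obtain connectedness for tabular MDPs by interpolating occupancy measures, which is also the path used by Zeng et al. (2023). Dadashi et al. (2019) describe how values change when one state is modified at a time. Nguyen (2019, 2021) treats wide networks in supervised learning, and Thoma et al. (2026) treat invex functions under a growth condition. To our knowledge, no earlier work gives a length–width trade-off for paths in the superlevel sets of an MDP. Rahn et al. (2023) observe empirically that interpolating between policies crosses regions where small perturbations change the return sharply.

**Robust Reinforcement Learning.** A wide path consists of policies that are robust to perturbed actions, in the spirit of Tessler et al. (2019). Kitamura et al. (2026) show that combining rectangular transition uncertainty with non-rectangular cost uncertainty makes policy optimization NP-hard. Our Theorem 4 concerns a similar combination, and identifies the perturbation size at which connectedness is lost.

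**Sources of the Techniques.** Weighting policies by exponentials of their values appears in Todorov (2009), and switching to the policy of larger value in Chang et al. (2004). Our main inequality is an entropy argument of Donsker–Varadhan type (Donsker and Varadhan, 1975; Anantharam and Borkar, 2017). Reversing the direction of a line is a known hard case for loop-free routing updates (Ludwig et al., 2015), and our first example is a stochastic version of it.

### 1.3 Connection between Length and Width

Consider a walker on a line of $n$ sites who wants to leave it quickly. Walking left everywhere is good, and so is walking right everywhere. On a path between these policies, each stretch of the line must at some time have almost no drift. If two stretches are in this condition together, a small perturbation can make them push toward each other and trap the walker. A wide path must therefore reverse the stretches one at a time, which makes it long.

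**Outline of the paper.** Section 2 treats a fixed reward, and Section 3 treats equiconnecting paths. Section 4 gives the applications, and Section 5 lists open questions. All proofs are in the appendix.

## 2 Length and Width of Paths Under a Fixed Reward

We work with an average-reward MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $\mathcal P$, and reward $r:\mathcal S\times\mathcal A\to[0,1]$. A policy $\pi$ has a row-stochastic transition matrix $P_\pi$ and an expected reward vector $r_\pi$. As in Zeng et al. (2023), we assume the following throughout. Both of our examples satisfy it.

**Assumption 1.** For every policy $\pi$, the matrix $P_\pi$ is irreducible and aperiodic.

Let $\mu_\pi$ be the stationary distribution, and set
$$J_r(\pi)=\mu_\pi r_\pi,\qquad \mathcal U_{\lambda,r}=\{\pi: J_r(\pi)\ge\lambda\}.$$
The *bias* of $\pi$ is the solution $V$ of $V+J_r(\pi)=r_\pi+P_\pi V$, which is unique up to a constant. Its *span* $\max V-\min V$ plays the role of the horizon.

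For policies with positive entries, define
$$d(\pi,\sigma)=\max_{s}\Big(\max_a\log\frac{\sigma(a\mid s)}{\pi(a\mid s)}-\min_a\log\frac{\sigma(a\mid s)}{\pi(a\mid s)}\Big).$$
With two actions, this is the largest change in log-odds over the states. The ball $\mathcal B(\pi,\rho)=\{\sigma:d(\pi,\sigma)\le\rho\}$ is compact and is a product over states. A *path* is a continuous curve of positive policies, and its length is measured in $d$.

**Definition 1.** A path $p$ is *$\rho$-wide* in a set $\mathcal U$ if $\mathcal B(p(\alpha),\rho)\subseteq\mathcal U$ for all $\alpha$.

**Definition 2.** Positive policies $\pi_0,\pi_1$ form a *$(\rho,\lambda,H)$-pair* for $r$ if every policy in $\mathcal B(\pi_0,\rho)\cup\mathcal B(\pi_1,\rho)$ has value at least $\lambda$ and bias span at most $H$.

Definition 2 constrains only the two end balls. Other policies may have arbitrarily large bias span and mixing time.

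**Theorem 1.** *Let $H\ge1$, $\epsilon\in(0,1]$ and $\rho>0$. Any $(\rho,\lambda,H)$-pair for $r$ at distance $D$ is joined by a path that is $\rho$-wide in $\mathcal U_{\lambda-\epsilon,r}$ and has length at most*
$$\frac{H\rho^2}{2\epsilon}+2\log\frac{6H}{\epsilon}+2D+4 .$$

The path has the form
$$\pi^u(a\mid s)\ \propto\ y_0(s)e^{\beta V_0(s)}\pi_0(a\mid s)+e^{u}\,y_1(s)e^{\beta V_1(s)}\pi_1(a\mid s),\qquad u\in[-\infty,\infty].\tag{1}$$
Here $y_i$ is an occupancy measure of $\pi_i$, and $V_i$ is the bias of the worst policy in the ball around $\pi_i$. At $\beta=0$ this is occupancy interpolation. For large $\beta$, the states switch one after another in the order of $V_1-V_0$. The tilt adds about $\beta H$ to the length and limits the loss from perturbations to about $\rho^2/\beta$.

The next theorem shows that no path achieves a substantially better trade-off.

**Theorem 2.** *For every $n\ge2$ and $\delta\in(0,1/4]$, there is an MDP with $n+1$ states and two actions, a reward $r$, and a $(1,1-\delta,2n)$-pair at distance $6$ with the following property. If $\rho\in(0,1]$ and $\lambda>\delta$, every path joining the pair that is $\rho$-wide in $\mathcal U_{\lambda,r}$ has length at least*
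$$\frac{n\rho^2}{12\log(7n/\delta)}.$$

To compare the two theorems, let $\epsilon\le1/4$ and $H\ge16\epsilon$. Take $\delta=1/4$ and $n=\lfloor H/(8\epsilon)\rfloor$, and multiply the reward by $4\epsilon$. This gives a $(1,3\epsilon,H)$-pair for which every $\rho$-wide path at level $2\epsilon$ has length
$$\Omega\Big(\frac{H\rho^2}{\epsilon\log(H/\epsilon)}\Big).$$
The leading term of Theorem 1 is thus optimal in $H$, $\rho$ and $\epsilon$ jointly, up to one logarithmic factor.

## 3 Width of Equiconnecting Paths

Zeng et al. (2023) prove equiconnectedness using the path
$$p(\alpha)(a\mid s)\ \propto\ (1-\alpha)\,\mu_{\pi_0}(s)\pi_0(a\mid s)+\alpha\,\mu_{\pi_1}(s)\pi_1(a\mid s),\qquad\alpha\in[0,1].\tag{2}$$
Unlike (1), it does not depend on the reward. We first bound its width, again with no assumption on the bias of the intermediate policies.

**Theorem 3.** *Let $\rho,H>0$. If $\pi_0,\pi_1$ form a $(\rho,\lambda,H)$-pair for $r$, then the path (2) is $\rho$-wide in $\mathcal U_{\lambda-H\rho/2,\,r}$.*

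Hence a single path tolerates perturbations of size $2\epsilon/H$, with loss $\epsilon$, for all such rewards at once.

We state the converse for the robust RL problem $\max_\pi J_{\mathcal C}(\pi)$, where $J_{\mathcal C}(\pi)=\min_{r\in\mathcal C}J_r(\pi)$ and $\mathcal C$ is a convex compact set of rewards. Equiconnectedness implies that every superlevel set of $J_{\mathcal C}$ is connected.

**Theorem 4.** *For every $\delta\in(0,1/4)$ there is a constant $C_\delta$ such that, for every odd $N\ge C_\delta$, there exist an MDP with $N$ states and two actions, a convex compact reward set $\mathcal C$, and policies $\pi_0,\pi_1$ with the following properties.*

1. *Both policies maximize $J_{\mathcal C}$, with value $1/2$.*
2. *They form a $(1,\tfrac12-\delta,2N)$-pair for every $r\in\mathcal C$.*
3. *Every path from $\pi_0$ to $\pi_1$ comes within distance $C_\delta/N$ of a policy $\sigma$ with $J_{\mathcal C}(\sigma)\le\delta$.*

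Take $\delta=1/8$ and multiply all rewards by $8\epsilon\le1$. The pair then has level $3\epsilon$ and span bound $H=16\epsilon N$, and no common path at level $2\epsilon$ has width $16C_{1/8}\,\epsilon/H$. So Theorem 3 is optimal up to a constant factor.

In the same MDP, Theorem 1 gives each individual reward a path of width $1$ with arbitrarily small loss. Requiring one path for all rewards reduces the available width from $1$ to $O(1/N)$.

## 4 Application to Trust Regions and Neural Policies

### 4.1 Number of Safe Updates

The balls $\mathcal B(\pi,\rho)$ bound likelihood ratios, as do the clipping regions of Schulman et al. (2017). A *safe walk of radius $\rho$* in $\mathcal U$ is a sequence $\pi^{(0)}=\pi_0,\dots,\pi^{(k)}=\pi_1$ in which consecutive policies are within distance $\rho$ and every ball $\mathcal B(\pi^{(j)},\rho)$ lies in $\mathcal U$. Small radii give short steps, while large radii force long detours. Balancing the two gives a square-root law.

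**Corollary 1.** *Under the hypotheses of Theorem 1 with $\rho=\sqrt{\epsilon/H}$, there is a safe walk in $\mathcal U_{\lambda-\epsilon,r}$ with*
$$O\big(\sqrt{H/\epsilon}\,(D+\log(6H/\epsilon))\big)$$
*steps. In the MDP of Theorem 2, every safe walk of any radius, at any level above $\delta$, has at least $\sqrt{n/(32\log(7n/\delta))}$ steps.*

After the rescaling in Section 2, the lower bound is $\widetilde\Omega(\sqrt{H/\epsilon})$. It applies even to a planner who knows the MDP.

The cost remains polynomial if the trust regions vary with the step and the state. A *hybrid* of two policies is a policy that agrees with one of them at each state.

**Proposition 1.** *In the MDP of Theorem 2, let $\pi^{(0)}=\pi_0,\dots,\pi^{(k)}=\pi_1$ be positive policies such that every hybrid of two consecutive policies has value above $\delta$. Then $k=\Omega\big((\delta^2n)^{1/3}/\log(7n/\delta)\big)$.*

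This covers all safe trust regions that are products over states. It also covers updates certified by a common Bellman inequality, as in the Lyapunov approach of Chow et al. (2018), since such an inequality passes to hybrids.

### 4.2 Neural Network Policies

The endpoint policies in both examples do not depend on the state, so any network with a softmax output represents them using its output bias alone. A continuous path of weights induces a path of positive policies. Theorems 2 and 4 therefore hold for every such architecture, with length and width measured on the output logits. No amount of over-parameterization makes these connections shorter or wider.

## 5 Conclusions & Future Work

Superlevel sets in RL are connected, but the connections may have to be long or narrow. We have determined this trade-off up to logarithmic terms, and the width of reward-independent paths up to a constant.

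Two gaps remain. We do not know whether the logarithm in Theorem 2 can be removed. For fully adaptive trust regions, our bounds only place the exponent of $H/\epsilon$ between $1/3$ and $1/2$.

## A Proof of Theorems

### A.1 Proof of Theorem 1

We use two intermediate results, proved in Appendices C and B respectively.

**Lemma 1.** *For a $(\rho,\lambda,H)$-pair there are vectors $V_0,V_1$ with $\|V_i\|_\infty\le H/2$ such that*
$$r_\sigma+P_\sigma V_i\ge\lambda+V_i\qquad\text{for all }\sigma\in\mathcal B(\pi_i,\rho).$$

**Proposition 2.** *Take $V_0,V_1$ from Lemma 1, and let $\beta>0$ and $\kappa,\xi\ge0$. Let $y_0,y_1$ be positive row vectors with $y_iP_{\pi_i}\le e^\kappa y_i$, and put $w_i(s)=y_i(s)e^{\beta V_i(s)}$. Suppose that*
$$\pi(a\mid s)\propto\sum_{i=0,1}w_i(s)e^{\phi_i(s)}\pi_i(a\mid s),\qquad\|\phi_1-\phi_0\|_\infty\le\xi .$$
*Then every $\sigma\in\mathcal B(\pi,\rho)$ satisfies*
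$$J_r(\sigma)\ge\lambda-\frac1\beta\Big(\kappa+\frac{(\rho+\xi)^2}{8}\Big).$$

**Construction.** Set $\beta=\max\{\rho^2/(4\epsilon),\,1/H\}$, $\kappa=\beta\epsilon/2$ and $\gamma=e^{-\kappa}$. The matrices
$$R_i=(1-\gamma)\sum_{t\ge0}\gamma^tP_{\pi_i}^t$$
are stochastic with positive entries. Let $\nu$ be the stationary distribution of $(R_0+R_1)/2$, and let $y_i=\nu R_i$. Then $y_0+y_1=2\nu$, and
$$(1-\gamma)\nu\le y_i\le2\nu,\qquad \gamma\,y_iP_{\pi_i}=y_i-(1-\gamma)\nu\le y_i .\tag{3}$$
Define the path by (1). It tends to $\pi_0$ as $u\to-\infty$ and to $\pi_1$ as $u\to\infty$.

**Width.** For finite $u$, apply Proposition 2 to the vectors $y_0$ and $e^uy_1$, with $\phi_0=\phi_1=0$. Every policy in $\mathcal B(\pi^u,\rho)$ has value at least
$$\lambda-\frac\epsilon2-\frac{\rho^2}{8\beta}\ge\lambda-\epsilon .$$
The two end balls lie in $\mathcal U_{\lambda,r}$ by hypothesis.

**Length.** We have $1/(1-\gamma)\le1+1/\kappa\le3H/\epsilon$. By (3), the weights $w_i=y_ie^{\beta V_i}$ satisfy
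$$\Big|\log\frac{w_1(s)}{w_0(s)}\Big|\le\beta H+\log\frac{2}{1-\gamma}\le A,\qquad A:=\frac{H\rho^2}{4\epsilon}+1+\log\frac{6H}\epsilon .$$
Also $|\log(\pi_1(a\mid s)/\pi_0(a\mid s))|\le D$, because at each state these log-ratios lie in an interval of length $D$ that contains $0$.

Up to a term that does not depend on $a$, the derivative $\partial_u\log\pi^u(a\mid s)$ is the logistic function evaluated at
$$u+\log\frac{w_1(s)}{w_0(s)}+\log\frac{\pi_1(a\mid s)}{\pi_0(a\mid s)}.$$
Its range over $a$ therefore has length at most $\min\{1,e^{A+D-|u|}\}$, which bounds the speed of the path. Integrating over $u$ gives length at most $2(A+D)+2$, as claimed. ∎

### A.2 Proof of Theorem 2

**The MDP.** Let
$$\tau=\lceil4n^2/\delta^2\rceil,\qquad\zeta=\frac1{4\tau},\qquad\Delta=\log(8\tau),\qquad\Lambda=\log(7n/\delta),$$
so that $1\le\Delta\le2\Lambda$. The states are a home state $0$ and sites $1,\dots,n$. The actions are $+$ and $-$.

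- At site $x$, the chain restarts at $0$ with probability $\zeta$. Otherwise it moves to $x\pm1$ according to the action, where $n+1$ is identified with $0$.
- At $0$, under either action, it jumps to a uniformly random site with probability $\delta/(2n)$ and otherwise stays.

The reward is $1$ at home and $0$ elsewhere. Under every policy, home has a self-loop and communicates with each site in one step, so Assumption 1 holds.

Let $T(\pi)$ be the expected time to reach home from a uniformly random site. A stay at home lasts $2n/\delta$ steps on average, so
$$J_r(\pi)=\frac{2n/\delta}{2n/\delta+T(\pi)}.$$
In particular,
$$nT(\pi)\ge\tau/2\quad\Longrightarrow\quad J_r(\pi)\le\delta.\tag{4}$$

Write $z_x=\log(\pi(+\mid x)/\pi(-\mid x))$, $Z_0=0$ and $Z_x=z_1+\dots+z_x$. Let $\pi_0$ and $\pi_1$ have log-odds $-3$ and $3$, respectively, at every state.

A policy in either unit ball has drift at least $\tanh(1)>1/2$ in a fixed direction. It therefore reaches home from any site in expected time at most $2n$, and its value is at least $1/(1+\delta)\ge1-\delta$. Its bias satisfies
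$$V(0)-V(x)=J_r(\pi)\,\mathbb E_x[\text{time to reach home}]\in[0,2n].$$
Thus $\pi_0,\pi_1$ form a $(1,1-\delta,2n)$-pair.

**Lemma 2.** *A positive policy has value at most $\delta$ in each of the following cases.*

*(a) $Z_x\ge\max\{Z_a,Z_b\}+\Delta$ for some $0\le a<x<b\le n$.*

*(b) The sum of $z$ is at least $\Delta$ on some interval of sites, and at most $-\Delta$ on a disjoint interval to its right.*

**The length bound.** Let $\ell=\lceil2\Delta/\rho\rceil\le3\Delta/\rho$, and take $\lfloor n/\ell\rfloor$ disjoint blocks of $\ell$ consecutive sites. Along the path, the mean of $z$ over each block moves continuously from $-3$ to $3$. Each block therefore has a closed time interval during which its mean stays in $[-\rho/2,\rho/2]$ and moves from one end to the other. The mean is $1$-Lipschitz in $d$, so the path has length at least $\rho$ during this interval.

Suppose that two of these time intervals intersect. At a common time, add $\rho$ to $z$ on the left block and subtract $\rho$ on the right block. The block sums become at least $\rho\ell/2\ge\Delta$ and at most $-\Delta$. By Lemma 2(b), this policy has value at most $\delta$, although it is within distance $\rho$ of the path. This contradicts the width of the path.

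The time intervals are thus disjoint, and the length is at least $\rho\lfloor n/\ell\rfloor$. It is also at least $6\ge\rho$. Hence it is at least
$$\frac{\rho n}{2\ell}\ge\frac{n\rho^2}{6\Delta}\ge\frac{n\rho^2}{12\Lambda}.\qquad∎$$

### A.3 Proof of Theorem 3

For $0<\alpha<1$, apply Proposition 2 with
$$y_0=(1-\alpha)\mu_{\pi_0},\quad y_1=\alpha\mu_{\pi_1},\quad\kappa=0,\quad\beta=\rho/H,\quad\phi_i=-\beta V_i .$$
The resulting policy is exactly (2), and we may take $\xi=\beta H=\rho$. The loss is at most $(2\rho)^2/(8\beta)=H\rho/2$. The endpoints are covered by the hypothesis. ∎

### A.4 Proof of Theorem 4

**The MDP.** Set
$$\eta=\frac\delta2,\qquad\omega=\frac{\eta^2}{128},\qquad C_\delta=\frac{144}\eta\log\frac{144}{\eta^3},\qquad\rho=\frac{C_\delta}N\le1 .$$
Note that $\eta N\ge144$. The states form the cycle $\mathbb Z_N$. Action $\pm$ moves from $x$ to $x\pm1$, except that with probability $\omega$ the move slips and goes the opposite way. Since $N$ is odd, Assumption 1 holds. Let
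$$\mathcal C=\Big\{r\in[0,1]^{\mathcal S\times\mathcal A}:\ \sum_xr(x,+)=\sum_xr(x,-)=N/2\Big\}.$$
Let $\pi_0$ and $\pi_1$ have log-odds $-M$ and $M$ at every state, where $M=1+\log(1/\omega)$. For any policy, let
$$q_x=\omega+(1-2\omega)\pi(+\mid x)$$
be the probability of moving to $x+1$. In this proof we write $z_x=\log(q_x/(1-q_x))$.

**Property 1.** A state-independent policy has a uniform stationary distribution, and so has value $1/2$ for every $r\in\mathcal C$. No policy has a larger robust value, because the constant reward $1/2$ belongs to $\mathcal C$.

**Property 2.** A policy $\pi\in\mathcal B(\pi_1,1)$ has $\pi(+\mid x)\ge1-\omega$ and $q_x\ge1-2\omega$. By stationarity, the net flow
$$F=\mu_\pi(x)q_x-\mu_\pi(x+1)(1-q_{x+1})$$
does not depend on $x$. Summing over $x$ gives $NF=\sum_x\mu_\pi(x)(2q_x-1)\ge1-4\omega$. Since $\mu_\pi(x)\ge F$, we get $\mu_\pi(x)\pi(+\mid x)\ge(1-5\omega)/N$. Hence $J_r(\pi)\ge(1-5\omega)/2\ge1/2-\delta$ for all $r\in\mathcal C$.

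The drift is at least $1-4\omega$, so all expected hitting times are at most $2N$. The bias difference $V(x)-V(y)$ is the expected sum of $r-J_r(\pi)$ from $x$ until $y$ is hit, so the span is at most $2N$. The ball around $\pi_0$ is symmetric.

**Property 3.** The sum $\sum_xz_x$ has opposite signs at $\pi_0$ and $\pi_1$. Every path therefore contains a policy $\pi$ at which it vanishes.

Call the edge $\{x,x+1\}$ edge $x$. For any policy with $\sum_xz_x=0$, there are positive edge weights with
$$c_x/c_{x-1}=e^{z_x},\qquad\sum_xc_x=1 .$$
The chain is reversible with stationary distribution $(c_{x-1}+c_x)/2$, and a stationary step crosses edge $x$ with probability $c_x$. Call such a policy *concentrated* if some set $E$ of at most $N/2$ edges has weight at least $1-\eta$.

*Step 1: a concentrated policy has robust value at most $\delta$.* Put $r(x,+)=r(x+1,-)=0$ for $x\in E$, and give all other entries the value $N/(2(N-|E|))\le1$. Then $r\in\mathcal C$. A step earns a reward only if it slips or crosses an edge outside $E$. Hence $J_r\le\omega+\eta\le\delta$.

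It remains to find a concentrated policy in $\mathcal B(\pi,\rho)$. We may assume that $\pi$ itself is not concentrated.

*Step 2: $\pi$ randomizes at many states.* Call an edge *light* if $c_x<\eta/(2N)$ and *heavy* if $c_x>16/(\eta N)$. Call a state *good* if neither of its edges is light or heavy.

The edges other than the $(N-1)/2$ largest have total weight above $\eta$, and each has weight at most $2/N$. The light edges have total weight at most $\eta/2$. So at least $\eta N/4$ of these smaller edges are not light, and then none of the larger edges is light. It follows that there are at most $(N+1)/2-\eta N/4$ light edges. There are at most $\eta N/16$ heavy edges. Each edge touches two states, so the number of good states is at least
$$3\eta N/8-1\ge\eta N/4 .$$

At a good state, $|z_x|\le\log(32/\eta^2)$. If $z_x$ is changed by at most $1/2$, both $q=q_x$ and $1-q$ remain at least $\eta^2/64=2\omega$. The log-odds of the policy equal $\log\frac{q-\omega}{1-q-\omega}$, and in this range
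$$\frac1{q-\omega}+\frac1{1-q-\omega}\le2\Big(\frac1q+\frac1{1-q}\Big).$$
We can therefore change $z_x$ by $\pm\rho/2$ at any set of good states while staying in $\mathcal B(\pi,\rho)$.

*Step 3: a perturbation concentrates the policy.* Split the cycle into three arcs of at most $N/2$ states each. One arc contains at least $3k$ good states, where $k=\lfloor\eta N/36\rfloor\ge\eta N/72$. List $3k$ of them in order. Raise $z$ by $\rho/2$ at the first $k$, and lower it by $\rho/2$ at the last $k$. The sum of $z$ remains zero.

Before normalization, the edges not contained in the arc keep their weights, which total at most $1$. For each of the middle $k$ states $x$, the weight of edge $x$ is multiplied by $e^{k\rho/2}\ge144/\eta^3$. The edges contained in the arc thus have total weight at least
$$k\cdot\frac\eta{2N}\cdot\frac{144}{\eta^3}\ge\frac1\eta .$$
There are fewer than $N/2$ of them, and after normalization they carry weight at least $1-\eta$. The new policy is concentrated. ∎

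### A.5 Proof of Corollary 1

For the upper bound, cut the path of Theorem 1 into pieces of length at most $\rho$.

For the lower bound we may assume $n\ge32\Lambda$, since $k\ge1$. If $\rho\ge4$, then $\mathcal B(\pi_0,\rho)$ contains the policy with $z=1$ on the first $\lceil\Delta\rceil$ sites and $z=-3$ elsewhere. Its value is at most $\delta$ by Lemma 2(b). Hence $\rho<4$.

Join consecutive policies by straight segments in log-odds. The resulting path has length at most $k\rho$. Each of its points is within $\rho/2$ of some $\pi^{(j)}$, so it is in particular $(\rho/4)$-wide. Theorem 2 gives $k\rho\ge n\rho^2/(192\Lambda)$. Also $k\rho\ge6$. Multiplying the two inequalities gives $k^2\ge n/(32\Lambda)$. ∎

## B Proof of Propositions

### B.1 Proof of Proposition 1

We keep the notation of Appendix A.2 and set $m=\lceil(6\tau)^{1/3}\rceil$.

**Lemma 3.** *If $2m$ of the numbers $Z_0,\dots,Z_n$ lie in an interval of length $1$, the policy has value at most $\delta$.*

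Take $\lfloor n/\ell\rfloor$ disjoint blocks of $\ell=2m\lceil3\Delta\rceil$ consecutive sites. Call a block *neutral* for a policy if the sum of $z$ over it lies in $(-\Delta,\Delta)$. Each block sum starts at $-3\ell$ and ends at $3\ell$. So each block is either neutral for some $\pi^{(j)}$ with $0<j<k$, or jumps in one step from at most $-\Delta$ to at least $\Delta$.

At most one block jumps in each step. Otherwise the hybrid that uses the new policy on the left block and the old policy elsewhere would have value at most $\delta$, by Lemma 2(b).

We claim that at most one block is neutral for each $\pi^{(j)}$. This policy has value above $\delta$, so Lemma 2(a) gives
$$Z_x<\max\{Z_a,Z_b\}+\Delta\qquad\text{whenever }a\le x\le b.\tag{5}$$
Let $x^*$ minimize $Z$. If two blocks are neutral, then one of them, say $\{a+1,\dots,b\}$, has $x^*\ge b$ or $x^*\le a$.

Suppose $x^*\ge b$; the other case is symmetric. For $a\le x\le b$, apply (5) to the triples $(a,x,x^*)$ and $(x,b,x^*)$ to get
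$$Z_b-\Delta<Z_x<Z_a+\Delta .$$
By neutrality, these $\ell+1$ values lie in an interval of length less than $3\Delta$. So $2m$ of them lie in an interval of length $1$, contradicting Lemma 3.

It follows that $\lfloor n/\ell\rfloor\le2k-1$, and so $k\ge n/(2\ell)$. Since $\ell=O((n/\delta)^{2/3}\Lambda)$, the bound follows. ∎

### B.2 Proof of Proposition 2

Write $f=\log(\sigma/\pi)$, $w=w_0+w_1$ and $\mu=\mu_\sigma$. At each state, define two distributions on $\{0,1\}\times\mathcal A$:
$$Q_s(i,a)=\frac{w_i(s)\pi_i(a\mid s)}{w(s)},\qquad\widetilde Q_s(i,a)\propto Q_s(i,a)\,e^{\phi_i(s)+f(s,a)}.$$
The action marginal of $\widetilde Q_s$ is $\sigma(\cdot\mid s)$. Conditionally on $i$, the action follows the policy $\sigma_i\propto\pi_ie^{f}$, which belongs to $\mathcal B(\pi_i,\rho)$.

Draw $s\sim\mu$, then $(i,a)\sim\widetilde Q_s$, and then $s'\sim\mathcal P(\cdot\mid s,a)$. The state $s'$ also has law $\mu$. Applying Lemma 1 to $\sigma_i$, conditionally on $(s,i)$, gives
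$$J_r(\sigma)=\mathbb E\,r(s,a)\ge\lambda-\mathbb E\,[V_i(s')-V_i(s)].\tag{6}$$

Let $G=\log(\widetilde Q_s(i,a)/Q_s(i,a))$. Given $s$, this variable lies in an interval of length $\rho+\xi$. By Hoeffding's lemma,
$$1=\mathbb E[e^{-G}\mid s]\le\exp\big(-\mathbb E[G\mid s]+(\rho+\xi)^2/8\big).$$
Hence $\mathbb E\,G\le(\rho+\xi)^2/8$.

Now consider the positive random variable
$$X=\frac{\mu(s')/w(s')}{\mu(s)/w(s)}\;e^{-G}\;e^{\beta(V_i(s')-V_i(s))}.$$
Summing over $s$ and $a$, and using $w_ie^{-\beta V_i}=y_i$, we obtain
$$\mathbb E X=\sum_{s'}\frac{\mu(s')}{w(s')}\sum_{i}e^{\beta V_i(s')}\,(y_iP_{\pi_i})(s')\le e^\kappa\sum_{s'}\mu(s')=e^\kappa .$$
By Jensen's inequality, $\mathbb E\log X\le\kappa$. The first factor of $X$ contributes zero to $\mathbb E\log X$, because $s$ and $s'$ have the same law. Therefore
$$\beta\,\mathbb E[V_i(s')-V_i(s)]\le\kappa+\mathbb E\,G\le\kappa+(\rho+\xi)^2/8 .$$
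Substituting this into (6) completes the proof. ∎

## C Proof of Supporting Lemmas

### C.1 Proof of Lemma 1

The function $J_r$ is continuous, so it has a minimizer $\sigma^*$ on $\mathcal B(\pi_i,\rho)$. Let $V_i$ be the bias of $\sigma^*$, shifted so that $\|V_i\|_\infty\le H/2$.

Suppose that some $\sigma$ in the ball has $(r_\sigma+P_\sigma V_i-V_i)(s)<J_r(\sigma^*)$ at some state $s$. Let $\sigma'$ equal $\sigma$ at $s$ and $\sigma^*$ elsewhere. Then $\sigma'$ is in the ball. Since $\mu_{\sigma'}(s)>0$,
$$J_r(\sigma')=\mu_{\sigma'}(r_{\sigma'}+P_{\sigma'}V_i-V_i)<J_r(\sigma^*),$$
a contradiction. The lemma follows because $J_r(\sigma^*)\ge\lambda$. ∎

### C.2 Proof of Lemma 2

(a) Without restarts, the motion on the sites is the random walk with conductance $c_y=e^{Z_y}$ on the edge $\{y,y+1\}$, for $0\le y\le n$. For such a walk, the probability of reaching a set before returning to $x$ equals the effective conductance from $x$ to that set divided by $c_{x-1}+c_x$ (Levin and Peres, 2017, Chapter 9). For the set $\{a,b+1\}$, the series and parallel laws bound this probability by
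$$\frac{c_a+c_b}{c_x}\le2e^{-\Delta}=\frac1{4\tau}.$$
During $\tau$ steps, at most $\tau$ excursions from $x$ begin, and a restart occurs with probability at most $\tau\zeta=1/4$. The chain started at $x$ thus avoids home for $\tau$ steps with probability at least $1/2$. Hence $nT\ge\tau/2$, and (4) applies.

(b) Write the intervals as $\{a+1,\dots,a'\}$ and $\{b'+1,\dots,b\}$ with $a'\le b'$. Then $Z_{a'}\ge Z_a+\Delta$ and $Z_{b'}\ge Z_b+\Delta$. Apply part (a) with $x$ equal to whichever of $a',b'$ has the larger value of $Z$. ∎

### C.3 Proof of Lemma 3

Let $c_x=e^{Z_x}$ and $\bar c_x=c_{x-1}+c_x$. Let $K$ be the restriction of $P_\pi$ to the sites, and let $L=\operatorname{diag}(\bar c)(I-K)$. The matrix $L$ is symmetric and positive definite, and $L^{-1}$ has nonnegative entries. With the convention $f(0)=f(n+1)=0$,
$$f^\top Lf=(1-\zeta)\sum_{x=0}^nc_x\big(f(x+1)-f(x)\big)^2+\zeta\sum_{x=1}^n\bar c_xf(x)^2 .$$
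Put $v_x=\sqrt{\bar c_x}$. By symmetry, the AM–GM inequality and the Cauchy–Schwarz inequality, every nonzero $f$ satisfies
$$nT=\mathbf 1^\top(I-K)^{-1}\mathbf 1=\sum_{x,y}L^{-1}_{xy}\,\frac{\bar c_x+\bar c_y}2\ \ge\ v^\top L^{-1}v\ \ge\ \frac{(v^\top f)^2}{f^\top Lf}.$$

By hypothesis, there are $x_1<\dots<x_{2m}$ and $c>0$ with $c\le c_{x_j}\le ec$ for all $j$. Let $f$ start at $0$, rise by $1$ across each of the first $m$ edges $\{x_j,x_j+1\}$, fall by $1$ across each of the last $m$, and stay constant across all other edges.

Then $f\ge0$ and $\sum_jf(x_j)=m^2$, so $v^\top f\ge\sqrt c\,m^2$. Also $f^\top Lf\le2emc+\zeta(v^\top f)^2$. Therefore
$$\frac1{nT}\le\frac{2e}{m^3}+\zeta\le\frac2\tau,$$
and (4) applies. ∎
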